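\documentclass[journal,a4paper]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{myrem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TS}{\mathcal{TS}}
\newcommand{\Rate}{\mathcal{R}}
\newcommand{\Time}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\osc}{osc}

\allowdisplaybreaks

\begin{document}

\title{Size-Independent Synchronization Rates for Arbitrary Directed Networks with a Sparse Random Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu asked whether all layers of a multi-weighted and directed network promote synchronization, even when their left eigenvectors are far apart. A badly matched layer can almost cancel another one. We prove that this is exceptional. Take any directed network with non-negative weights on $N$ nodes, and add a layer of strength $s$ in which each node listens to $d$ independently sampled nodes. With probability at least $1-8\exp(-d\varepsilon^2/640)$, the spectral gap of the sum exceeds $(1-\varepsilon)s$. Nothing is assumed about the size, connectivity, degrees or left eigenvector of the given network, or about the magnitude of its weights. Once $d$ exceeds a constant depending only on the failure probability, the worst-case mixing time is $O((1+\ln N/\ln d)/s)$. For networks without hubs, every fixed $d\ge2$ gives a gap of at least $s(1-1/\sqrt d)-o(1)$ with probability tending to one. Consequently, for Lipschitz nodes and diagonal inner matrices, such a layer yields global synchronization with a coupling strength of order $\ln N$, whatever the other layers are. The logarithm cannot be removed when the node dimension is unrestricted.
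\end{abstract}

\section{Introduction}
The synchronization of a directed network with one coupling matrix is well understood. The normalized left eigenvector (NLEVec) for the zero eigenvalue defines a weighted variance of the states, and this variance is a Lyapunov function \cite{murray,luchen}.

In applications, the same nodes usually interact through several layers, each with its own NLEVec. Liu \cite{liu} proved synchronization for such multi-weighted networks when the NLEVecs are close, with a tolerance that shrinks as the network grows. He conjectured that closeness is unnecessary, and that strongly connected layers synchronize faster together than alone. Wu \cite{wu} gave criteria based on the sum of the graphs, and Xu and Liu \cite{xuliu} treated each state component through its own sum of coupling matrices.

These works lead to a problem which they do not settle: \emph{how fast is a sum of directed coupling matrices, when nothing is known about its NLEVec?} Additional directed links can be harmful \cite{pade}, and Example 1 below shows that a sparse layer can be almost cancelled by a second layer built against it. The question that remains is whether this can happen when the layers are not matched to each other. We therefore let one layer be completely arbitrary and draw the other at random.

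Random links are known to help undirected networks. See \cite{barahona,olfati} for synchronization and consensus, and \cite{krs,hss} for rigorous bounds on mixing times. Much less is known in the directed case. Espuny D\'iaz \emph{et al.} \cite{emps} ask whether a random perturbation of a strongly connected digraph can give a logarithmic mixing time. Spectral gaps have been obtained for purely random digraphs \cite{coste}, for perturbed directed cycles \cite{gh}, and for a bistochastic matrix combined with a random permutation \cite{bqz,tim}, where the NLEVec is uniform. The closest work without a known NLEVec is that of Dubail \cite{dubail}, who mixes one chain with a randomly relabelled one. He assumes bounded degrees, weights of order one and a restriction on irreversibility. He obtains a logarithmic mixing time from a typical state, and a polylogarithmic one from the worst state.

In our model, every node listens to $d$ independently sampled nodes with total weight $s$. The contributions are as follows.

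1. For every coupling matrix, the rate after adding this layer exceeds $(1-\varepsilon)s$, except with probability at most $8\exp(-d\varepsilon^2/640)$. The number of nodes does not appear, and the exponent is optimal up to a constant factor. If the given network has a decay rate of its own, the two rates add, at the price of a factor in the exponent that measures its transient. The worst-case mixing time is logarithmic once $d$ exceeds a constant depending only on the failure probability.

2. For networks without hubs and fixed $d$, the rate is at least $s(1-1/\sqrt d)-o(1)$ with probability tending to one. On strongly connected digraphs of bounded degree, one random link per node already gives a constant rate and a logarithmic mixing time. This answers the question in \cite{emps} for this perturbation and the continuous-time walk.

3. For multi-weighted networks with Lipschitz nodes and diagonal inner matrices, a random layer as in item 1 or 2 that acts on all components gives global synchronization with a coupling strength of order $\ln N$. When the node dimension is unrestricted, this order is needed even for the random layer alone.

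The proofs use neither a NLEVec nor a Lyapunov function. We show instead that a random determinant has no zeros in a half-plane. The idea of locating eigenvalues through moments of a characteristic polynomial comes from Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{bcg}. Mohanty and Rajaraman \cite{mr} gave non-asymptotic bounds that hold with constant probability, and asked when these can be boosted. Here we apply the idea to the product of the random layer and the resolvent of the given network, and we obtain exponential tails from a moment inequality of the kind developed in \cite{kllm,klm}.

Section \ref{linear} studies the rate and the time of synchronization for a sum of two layers. Section \ref{main} treats multi-weighted networks with nonlinear nodes. Section \ref{con} concludes the paper.

\section{Synchronization for a directed network with a random layer}\label{linear}

This section answers the following question: \emph{can a network that is fixed in advance slow down a sparse random layer?}

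\subsection{Model and some discussions}

A \emph{coupling matrix} is a Metzler matrix $G\in\mathbb R^{N\times N}$, $N\ge2$, with $G\one=0$. It acts by $y\mapsto yG$ on the transverse space
\begin{align*}
\TS=\{y\in\mathbb C^{1\times N}: y\one=0\}.
\end{align*}
We write $e_i$ for the unit column vectors, $\|\cdot\|$ for the Euclidean norm, and $\osc x=\max_{i,j}|x_i-x_j|$.

\begin{mydef}
The synchronization rate $\Rate(G)$ is minus the largest real part of an eigenvalue of $G$ on $\TS$. The synchronization time is $\Time(G)=\int_0^\infty\tau_G(t)dt$, where
\begin{align*}
\tau_G(t)=\tfrac12\max_{i,j}\|(e_i-e_j)^Te^{tG}\|_1 .
\end{align*}
\end{mydef}

Thus $\Rate(G)$ is the spectral gap, and $\tau_G(t)$ is the ergodicity coefficient of the stochastic matrix $e^{tG}$. The function $\tau_G$ is at most one, non-increasing and submultiplicative, and $\osc(e^{tG}x)\le\tau_G(t)\osc x$. Since $t\tau_G(t)\le\Time(G)$, the Markov chain generated by $G$ has worst-case total variation mixing time at most $4\Time(G)$.

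\begin{mydef}
Let $\theta\in\mathbb R^N$ be a probability vector and $d\ge1$ an integer. Let $J_{ia}$, $1\le i\le N$, $1\le a\le d$, be independent random nodes with law $\theta$. The random layer is $H=P-I$, where
\begin{align*}
P_{ij}=\#\{a:J_{ia}=j\}/d .
\end{align*}
We call $\alpha=(i,a)$ a link, and $o(\alpha)=i$ its owner.
\end{mydef}

The main case is uniform $\theta$, but $\theta$ is arbitrary and need not be related to any NLEVec. Put
\begin{align*}
X=P-\one\theta^T,\qquad u_i=(e_i-\theta)^T .
\end{align*}
The vectors $u_i$ span $\TS$. For $y\in\TS$ we have $yX=yP$, so
\begin{align}\label{shift}
y(G+sH)=y(G+sX-sI).
\end{align}
If $X$ were zero, the rate would increase by exactly $s$, as it does for the dense teleportation in PageRank \cite{hk}. But a norm estimate does not show that $X$ is harmless. For uniform $\theta$ and $d\ll N$, its absolute row sums are close to $2$, while the Euclidean operator norm of $e^{tG}$ can be of order $\sqrt N$.

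{\bf Example 1:} Suppose the nodes split into sets $A\ni i$ and $B\ni j$ such that, in the layer $H$, node $i$ listens only to $A$ and node $j$ only to $B$. For uniform $\theta$ and fixed $d$, this holds with probability tending to one. Let $\Pi x$ equal $x_i$ on $A$ and $x_j$ on $B$, and let $G=\kappa(\Pi-I)$. Then $\Pi$ is a projection of rank two and $\Pi H\Pi=0$. By first-order perturbation of a semisimple eigenvalue, two eigenvalues of $G+sH$ tend to zero as $\kappa\to\infty$. Hence $\Rate(G+sH)$ is arbitrarily small, and this persists if tiny weights are added to make $G$ strongly connected.

Therefore $G$ must be fixed before $H$ is drawn, and we assume this from now on. The next definition records the only information about $G$ that the first theorem uses.

\begin{mydef}
Let $\phi_G(t)=\max_i\|u_ie^{tG}\|$. For $K\ge1$ and $r\ge0$, the matrix $G$ is of type $(K,r)$ if $\phi_G(t)^2\le Ke^{-2rt}$ for all $t\ge0$.
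\end{mydef}

\begin{myrem}\label{types}
Every coupling matrix is of type $(2,0)$, because $u_ie^{tG}$ is a difference of two probability vectors. Every $0\le r<\Rate(G)$ is admissible with some $K$. Suppose $G$ is strongly connected with NLEVec $\xi$, and the $\xi$-weighted variance along $\dot x=Gx$ is at most $e^{-2rt}$ times its initial value, as in \cite{luchen,liu}. This variance lies between $\frac12(\osc x)^2\min_i\xi_i$ and $\|x\|^2\max_i\xi_i$. So one may take $K=2\max_i\xi_i/\min_i\xi_i$.
\end{myrem}

\subsection{A determinant with size-independent moments}

The first lemma is a Rosenthal-type inequality, of the form that underlies global hypercontractivity \cite{kllm,klm}. We include its short proof.

\begin{mylem}\label{rosenthal}
Let $x_1,\dots,x_m$ be independent and finitely valued. Let $f=\sum_{A\subseteq\{1,\dots,m\}}f_A$ take values in a Hilbert space, where $f_A$ depends only on $x_A$ and has mean zero in each of these variables separately. For every even $q\ge2$,
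\begin{align*}
\E\|f\|^q\le\sum_Bq^{q|B|}\,\E\Big(\sum_{A\supseteq B}(eq)^{|A\setminus B|}\E\big[\|f_A\|^2\big|x_B\big]\Big)^{q/2}.
\end{align*}
\end{mylem}

\begin{proof}
Let $a$ be a fixed vector and $Z$ a centered random vector. Taylor's formula gives
\begin{align*}
\E\|a+Z\|^q\le\|a\|^q+\tfrac{q^2}{2}\E(\|a\|+\|Z\|)^{q-2}\|Z\|^2 .
\end{align*}
The factor $(\|a\|+\|Z\|)^{q-2}$ is at most $e\|a\|^{q-2}$ when $\|a\|\ge(q-1)\|Z\|$, and at most $(q\|Z\|)^{q-2}$ otherwise. By the convexity of $t^{q/2}$,
\begin{align}\label{onestep}
\E\|a+Z\|^q\le(\|a\|^2+eq\,\E\|Z\|^2)^{q/2}+q^q\E\|Z\|^q .
\end{align}
We now use induction on $m$, the case $m=0$ being trivial. Apply (\ref{onestep}) in the variable $x_m$, with $a=\sum_{A\not\ni m}f_A$ and $Z=\sum_{A\ni m}f_A$. The first term is the $q$th power of the norm of $(a,\sqrt{eq}\,Z)$, where $Z$ is viewed as an element of $L^2(x_m)$. This pair is a Hilbert-valued function of $x_1,\dots,x_{m-1}$, and the induction hypothesis yields the terms with $m\notin B$. The hypothesis applied to $Z$, with $x_m$ fixed, yields the terms with $m\in B$.
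\end{proof}

\begin{mylem}\label{moments}
Let $U_\alpha\in\mathbb C^{1\times N}$, indexed by the links, be independent copies of a centered, finitely valued vector $U$ with $\|U\|\le b$ and $\E\|U\|^2=v$. Let $Y$ have rows $Y_i=d^{-1}\sum_aU_{(i,a)}$. Write $\det(I-wY)=\sum_k(-w)^kD_k$ and $\sigma=b/\sqrt d$. Then, for $k\ge1$ and even $q$ with $2\le q\le d$,
\begin{align}
\E|D_k|^2&\le\sigma^{2k}\,v/b^2,\label{m2}\\
\E|D_k|^q&\le(5q\sigma^2)^{kq/2}\,v/b^2.\label{mq}
\end{align}
For a fixed row vector $y$ and $|w|\sigma<1$,
\begin{align}\label{madj}
\E\|y\adj(I-wY)\|^2\le\|y\|^2/(1-|w|^2\sigma^2)^2 .
\end{align}
The bounds (\ref{m2}) and (\ref{madj}) hold for every $d\ge1$.
\end{mylem}

\begin{proof}
For row vectors $y_1,\dots,y_k$, let $[y_1;\dots;y_k]_S$ denote their minor on a set $S$ of $k$ columns. The Cauchy--Binet formula and Hadamard's inequality give
\begin{align}\label{cb}
\sum_{|S|=k}|[y_1;\dots;y_k]_S|^2\le\|y_1\|^2\cdots\|y_k\|^2 .
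\end{align}

The coefficient $D_k$ is the sum of the principal minors of $Y$ of order $k$. Distinct principal minors are orthogonal, because one of them is linear in a centered row which the other does not involve. The rows are independent and identically distributed, so for $k\le N$
\begin{align*}
\E|D_k|^2=\sum_{|S|=k}\E|[Y_1;\dots;Y_k]_S|^2\le(v/d)^k .
\end{align*}
Since $v\le b^2$, and $D_k=0$ for $k>N$, this proves (\ref{m2}).

The $j$th entry of $y\adj(I-wY)$ is the determinant of $I-wY$ with row $j$ replaced by $y$. It expands into orthogonal terms indexed by the sets $S\ni j$. For $|S|=k+1$, the term is distributed as $\pm w^k[y;Y_1;\dots;Y_k]_S$. Each such $S$ occurs for $k+1$ values of $j$. By (\ref{cb}), the left side of (\ref{madj}) is at most $\|y\|^2\sum_k(k+1)(|w|\sigma)^{2k}$, which is the right side.

For (\ref{mq}), expand $D_k=\sum_Af_A$ by multilinearity. Here $A$ runs over the sets of $k$ links with distinct owners, and $f_A$ is $d^{-k}$ times the minor of $(U_\alpha)_{\alpha\in A}$ on the columns $o(A)$. This decomposition has the form required in Lemma \ref{rosenthal}. For $|B|=l$, put
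\begin{align*}
\Omega_B=\sum_{A\supseteq B}\E\big[|f_A|^2\,\big|\,U_B\big].
\end{align*}
Each column set arises from at most $d^{k-l}$ sets $A\supseteq B$. In every term, the vectors indexed by $A\setminus B$ can be replaced by the same $k-l$ independent copies of $U$. Hence (\ref{cb}) gives
\begin{align*}
\Omega_B\le d^{-2k}d^{k-l}b^{2k}=\sigma^{2k}d^{-l}.
\end{align*}
Moreover, $\sum_{|B|=l}\E\Omega_B=\binom kl\E|D_k|^2$. Lemma \ref{rosenthal} and (\ref{m2}) now give
\begin{align*}
\E|D_k|^q&\le\sum_{l=0}^kq^{ql}(eq)^{\frac{(k-l)q}2}\Big(\frac{\sigma^{2k}}{d^{l}}\Big)^{\frac q2-1}\binom kl\frac{\sigma^{2k}v}{b^2}\\
&=\sigma^{kq}\big[(eq)^{q/2}+q^qd^{1-q/2}\big]^k\,v/b^2 .
\end{align*}
For even $q\le d$ we have $q^qd^{1-q/2}\le q^{1+q/2}\le(2q)^{q/2}$. So the bracket is at most $(5q)^{q/2}$.
\end{proof}

Next we connect this determinant with the network. Let $G$ be of type $(K,r)$. For $\re\zeta>0$, define
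\begin{align*}
V_i(\zeta)=\int_0^\infty e^{(r-\zeta)t}u_ie^{tG}dt\in\TS .
\end{align*}
This is a rational function vanishing at infinity, and $V_i(\zeta)((\zeta-r)I-G)=u_i$. For $\eta>0$, the triangle inequality and Plancherel's theorem give
\begin{align}
&\|V_i(\zeta)\|\le\int_0^\infty e^{(r-\eta)t}\phi_G(t)dt\le\frac{\sqrt K}{\eta},\quad\re\zeta\ge\eta,\label{vsup}\\
&\int_{\mathbb R}\|V_i(\eta+\mathrm i\omega)\|^2d\omega\le\frac{\pi K}{\eta}.\label{vint}
\end{align}
We use Lemma \ref{moments} with $U_{(i,a)}=V_{J_{ia}}(\zeta)$. These vectors are centered, because $\sum_j\theta_ju_j=0$. The resulting quantities are denoted by $Y(\zeta)$, $v(\zeta)$ and $D_k(\zeta)$. We also put
\begin{align*}
D(\zeta,w)=\det(I-wY(\zeta)),\qquad[F]_\eta=\sup_{\re\zeta\ge\eta}|F(\zeta)| .
\end{align*}

\begin{mylem}\label{reduce}
Let $G$ be of type $(K,r)$ and $0<\eta_1<\eta$.

(a) Let $F(\zeta)$ be a polynomial without constant term in the entries of $Y(\zeta)$, and let $q\ge2$ be even. If $\E|F(\zeta)|^q\le Mv(\zeta)$ on the line $\re\zeta=\eta_1$, then
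\begin{align*}
\E[F]_\eta^q\le\frac{MK}{4\eta_1(\eta-\eta_1)} .
\end{align*}

(b) If $D(\zeta,s)\ne0$ for all $\re\zeta\ge\eta$, then $\Rate(G+sH)>r+s-\eta$.

(c) Suppose $\max_i\|V_i(\zeta)\|\le b$ on the line $\re\zeta=\eta$, and $|w|^2b^2<d$. There is a random variable $\mathcal I(w)\ge0$, continuous in $w$, with
\begin{align*}
\E\mathcal I(w)\le\frac{NK}{2\eta(1-|w|^2b^2/d)^2},
\end{align*}
such that, whenever $|D(\zeta,w)|\ge a>0$ for all $\re\zeta\ge\eta$,
\begin{align}\label{energy}
\sum_i\int_0^\infty e^{2(r-\eta)t}\|u_ie^{t(G+wX)}\|^2dt\le\frac{\mathcal I(w)}{a^2}.
\end{align}
\end{mylem}

\begin{proof}
(a) The function $F^{q/2}$ is rational, vanishes at infinity, and has no pole in $\re\zeta>0$. Cauchy's formula on the line $\re\zeta=\eta_1$ and the Cauchy--Schwarz inequality give
\begin{align*}
[F]_\eta^q\le\frac1{4\pi(\eta-\eta_1)}\int_{\mathbb R}|F(\eta_1+\mathrm i\omega)|^qd\omega .
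\end{align*}
Take expectations, and use (\ref{vint}) with $v=\sum_i\theta_i\|V_i\|^2$.

(b) Write $\lambda=\zeta-r$. Since $Y(\zeta)(\lambda I-G)=X$,
\begin{align}\label{factor}
\lambda I-G-wX=(I-wY(\zeta))(\lambda I-G).
\end{align}
Both factors preserve $\TS$. The second is invertible there, since its range contains every $u_i$. So if $D(\zeta,w)\ne0$ for $\re\zeta\ge\eta$, all eigenvalues of $G+wX$ on $\TS$ have real part less than $\eta-r$. Now take $w=s$ and use (\ref{shift}).

(c) With the integrand evaluated at $\zeta=\eta+\mathrm i\omega$, let
\begin{align*}
\mathcal I(w)=\frac1{2\pi}\sum_i\int_{\mathbb R}\|V_i\adj(I-wY)\|^2d\omega .
\end{align*}
Its mean is bounded by (\ref{madj}) and (\ref{vint}). If $|D|\ge a$ on the half-plane, then $e^{(r-\eta)t}u_ie^{t(G+wX)}$ decays exponentially, by the proof of (b). By (\ref{factor}), its Fourier transform is $V_i(I-wY)^{-1}$. Plancherel's theorem gives (\ref{energy}).
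\end{proof}

\subsection{Rate and time for an arbitrary network}

\begin{mythm}\label{rate}
Let $G$ be a coupling matrix of type $(K,r)$, and let $s>0$ and $0<\varepsilon\le1$. For all $N$, $d$ and $\theta$,
\begin{align}\label{tail}
\Prob\big\{\Rate(G+sH)\le r+(1-\varepsilon)s\big\}\le8\exp\Big(-\frac{d\varepsilon^2}{320K}\Big).
\end{align}
If $d\varepsilon^2>4K$, this probability is also at most $K/(d\varepsilon^2-4K)$. In particular, every coupling matrix satisfies
\begin{align*}
\Prob\big\{\Rate(G+sH)>(1-\varepsilon)s\big\}\ge1-8e^{-d\varepsilon^2/640}.
\end{align*}
\end{mythm}

\begin{proof}
We first show that, for any $W\ge\eta>0$,
\begin{align}\label{key}
\Prob\Big\{\inf_{\re\zeta\ge\eta,\,|w|\le W}|D(\zeta,w)|<\frac1{11}\Big\}\le8e^{-x},
\end{align}
where $x=d\eta^2/(320KW^2)$. This is trivial for $x<2$. Otherwise, let $q$ be the largest even integer not exceeding $x$, so that $2\le q\le d$.

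Take $\eta_1=\eta/2$. By (\ref{vsup}), Lemma \ref{moments} applies on the line $\re\zeta=\eta_1$ with $b=2\sqrt K/\eta$, and then $5q\sigma^2\le(4W)^{-2}$. From (\ref{mq}) and Lemma \ref{reduce}(a),
\begin{align*}
\E[D_k]_\eta^q\le\frac{K}{\eta^2b^2}(5q\sigma^2)^{kq/2}\le(4W)^{-kq}.
\end{align*}
By Minkowski's inequality, $\Sigma=\sum_{k\ge1}W^k[D_k]_\eta$ has $L^q$ norm at most $1/3$. Hence $\Prob\{\Sigma>e/3\}\le e^{-q}\le8e^{-x}$. Since $|D|\ge1-\Sigma$ and $1-e/3>1/11$, we get (\ref{key}).

Taking $W=s$ and $\eta=\varepsilon s$, we obtain (\ref{tail}) from Lemma \ref{reduce}(b).

For the second bound, keep these values, so that $s^2\sigma^2=4K/(d\varepsilon^2)<1$. The $D_k$ are orthogonal, so (\ref{m2}) and Lemma \ref{reduce}(a) give
\begin{align*}
\E[D(\cdot,s)-1]_\eta^2\le\frac14\cdot\frac{s^2\sigma^2}{1-s^2\sigma^2}=\frac K{d\varepsilon^2-4K}.
\end{align*}
A zero of $D(\cdot,s)$ in the half-plane forces this supremum to be at least one, and Markov's inequality applies. The last assertion is the case $(K,r)=(2,0)$.
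\end{proof}

\begin{myrem}
Since $\tr H\ge-N$, the random layer alone has rate at most $sN/(N-1)$. So, outside an event of exponentially small probability, a given network takes away at most a fraction $\varepsilon+1/N$ of that rate, however large its weights are. If
\begin{align*}
\varepsilon s\le\min\{r-s/(N-1),\ s+r-\Rate(G)\},
\end{align*}
then, outside the event in (\ref{tail}), the sum is strictly faster than each of its two layers. This is the behavior conjectured in \cite{liu}. By Remark \ref{types}, an uneven NLEVec only increases the number of links that we require for it.
\end{myrem}

\begin{myrem}
The order $d\varepsilon^2$ of the exponent is optimal. For $N=2$, $G=0$ and uniform $\theta$, the variable $d\,\Rate(H)$ is binomial with parameters $2d$ and $1/2$. For fixed $\varepsilon$, the failure probability is then at least $e^{-2d\varepsilon^2-o(d)}$.
\end{myrem}

A directed network can have a long transient in spite of a large gap, so the time needs its own proof. Define
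\begin{align*}
\Psi(\delta)=1+\frac{\ln(N/\delta)}{\ln\big(d/\ln(1/\delta)\big)} .
\end{align*}

\begin{mythm}\label{time}
There is an absolute constant $C$ with the following property. Let $0<\delta\le1/2$ and $d\ge C\ln(1/\delta)$. For every coupling matrix $G$, every $\theta$ and every $s>0$,
\begin{align*}
\Prob\{\Time(G+sH)\le C\Psi(\delta)/s\}\ge1-\delta .
\end{align*}
\end{mythm}

\begin{proof}
By scaling, assume $s=1$. Take $(K,r)=(2,0)$, $\eta=1/2$ and
\begin{align*}
W^2=\frac{d}{2560\ln(16/\delta)} .
\end{align*}
If $C$ is large, then $W\ge(d/\ln(1/\delta))^{1/4}\ge e$. By (\ref{key}), with probability at least $1-\delta/2$ we have $|D(\zeta,w)|\ge1/11$ for all $\re\zeta\ge1/2$ and $|w|\le W$.

Lemma \ref{reduce}(c), with $b^2=8$, gives $\E\mathcal I(w)\le3N$ for $|w|=W$. So the average of $\mathcal I(w)$ over this circle is at most $6N/\delta$, with probability at least $1-\delta/2$. Suppose that both events occur.

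Expand $u_ie^{t(G+wX)}=\sum_{k\ge0}w^ky_{ik}(t)$. Averaging (\ref{energy}) over the circle gives
\begin{align*}
\sum_kW^{2k}\sum_i\int_0^\infty e^{-t}\|y_{ik}(t)\|^2dt\le726N/\delta .
\end{align*}
By the Cauchy--Schwarz inequality and $\|y\|_1\le\sqrt N\|y\|$,
\begin{align*}
a_k:=\int_0^\infty e^{-t}\max_i\|y_{ik}(t)\|_1dt\le27N\delta^{-1/2}W^{-k}.
\end{align*}

On the other hand, $X$ acts as $P$ on $\TS$. Hence $y_{ik}(t)$ is the integral of
\begin{align*}
u_ie^{t_1G}Pe^{(t_2-t_1)G}P\cdots Pe^{(t-t_k)G}
\end{align*}
over $0<t_1<\dots<t_k<t$. All these matrices are stochastic, so $\|y_{ik}(t)\|_1\le2t^k/k!$ and $a_k\le2$.

Finally, (\ref{shift}) gives $\tau_{G+H}(t)\le e^{-t}\max_i\|\sum_ky_{ik}(t)\|_1$. Therefore
\begin{align*}
\Time(G+H)\le\sum_ka_k\le4+\frac{2\ln(27N\delta^{-1/2})}{\ln W}\le C\Psi(\delta).
\end{align*}
This proves the theorem.
\end{proof}

\subsection{Few links for a network without hubs}

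The failure probability in Theorem \ref{rate} is small only when $d$ is large. We now let $d$ be any fixed number. In exchange, we exclude nodes that determine a fixed share of the average state within a bounded time.

\begin{mydef}
A sequence $G_N$, with sampling laws $\theta_N$, has no hub if $\max_j(\theta_N^Te^{tG_N})_j\to0$ as $N\to\infty$, for every $t>0$.
\end{mydef}

An equivalent condition is $\|\theta_N^Te^{tG_N}\|\to0$. If $\theta$ is uniform and the column sums of $G$ are at most $\Delta$, then $(\theta^Te^{tG})_j\le e^{\Delta t}/N$. So networks with bounded degrees and weights have no hub, even when their NLEVec is exponentially uneven.

\begin{mylem}\label{trace}
In the setting of Lemma \ref{moments}, let $\chi=\sum_j(\E|U(j)|)^2$, where $U(j)$ is the $j$th entry of $U$. There are constants $C_k$, depending only on $k$, such that
\begin{align*}
\E|\tr Y^k|^2\le\big(2k^2+C_k\sqrt\chi/b\big)\,\sigma^{2k}\,v/b^2,\qquad k\ge1 .
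\end{align*}
\end{mylem}

\begin{proof}
We have
\begin{align*}
\tr Y^k=d^{-k}\sum_{\alpha_1,\dots,\alpha_k}\prod_{t=1}^kU_{\alpha_t}(o(\alpha_{t+1})),
\end{align*}
where the indices are cyclic. Say that the link $\alpha_t$ \emph{enters} the node $o(\alpha_{t+1})$. The second moment is a sum over pairs of such words. A pair contributes zero unless each of its links occurs at least twice. We bound the remaining terms by their absolute values, in two cases.

Case 1: no node is entered by two different links. If two positions have the same owner, then they have the same preceding link, and by induction the words coincide when read from these positions. So each word repeats $m=k/l$ times a cycle of $l$ links with distinct owners. Moreover, the two words either are rotations of each other or have no owner in common. For $p\ge2$, put
\begin{align*}
\mu_p=d^{1-p}\sum_j\E|U(j)|^p\le\sigma^pv/b^2 .
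\end{align*}
The rotations contribute at most $\sum_{l\mid k}l\mu_{2m}^l$. In a pair without a common owner, both words have $m\ge2$, so these pairs contribute at most $(\sum_{l\mid k,\,l<k}\mu_m^l)^2$. Each of the two bounds is at most $k^2\sigma^{2k}v/b^2$.

Case 2: some node is entered by two different links. Group the pairs by their pattern, which records the positions that share a link and the positions that share an owner. The number of patterns is bounded in terms of $k$.

Fix a pattern, and attach an independent copy of $U$ to each of its at most $k$ links. The labels $a$ of the links can be chosen in at most $d^k$ ways. Sum over the owners without requiring them to be distinct. Each owner then gives a factor $\sum_j\prod|U_\alpha(j)|$, where the product runs over the links entering it, with multiplicity. This product has at least two terms, since the owner has a link that occurs twice. By the Cauchy--Schwarz inequality, the factor is at most $\prod\|U_\alpha\|$.

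One owner is entered by two different links, with vectors $U$ and $U'$. There we keep $S=\sum_j|U(j)U'(j)|$ in place of $\|U\|\|U'\|$. Both vectors occur at least once more among the $2k$ terms. So the expected product is at most
\begin{align*}
b^{2k-4}\,\E\big[S\|U\|\|U'\|\big]\le b^{2k-4}(\E S^2)^{1/2}v\le b^{2k-3}\sqrt\chi\,v,
\end{align*}
because $S\le b^2$ and $\E S=\chi$. Multiplying by $d^{-2k}d^k$ completes the proof.
\end{proof}

\begin{mythm}\label{few}
Fix $d\ge1$ and $s>0$. Let the coupling matrices $G_N$ have no hub and be of a common type $(K,r)$. Put $\phi(t)=\limsup_N\phi_{G_N}(t)$, and let $\eta>0$ satisfy
\begin{align}\label{cond}
s\int_0^\infty e^{(r-\eta)t}\phi(t)dt<\sqrt d .
\end{align}
If $\lambda=r+s-\eta>0$, then with probability tending to one,
\begin{align}\label{both}
\Rate(G_N+sH)>\lambda,\qquad\Time(G_N+sH)\le\frac{2\ln N}\lambda .
\end{align}
In particular, for every sequence without a hub, (\ref{both}) holds for each $0<\lambda<s(1-1/\sqrt d)$.
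\end{mythm}

\begin{proof}
By dominated convergence, choose $0<\eta_1<\eta$ and $b$ with
\begin{align*}
\int_0^\infty e^{(r-\eta_1)t}\phi(t)dt<b<\sqrt d/s .
\end{align*}
By (\ref{vsup}) and the reverse Fatou lemma, $\max_i\|V_i(\zeta)\|\le b$ on $\re\zeta\ge\eta_1$ for large $N$. Put $\sigma=b/\sqrt d$ and fix $\beta\in(s\sigma,1)$.

For $J$ with law $\theta$, we have $\E|u_Je^{tG}|\le2\theta^Te^{tG}$ entrywise. Hence, uniformly on $\re\zeta=\eta_1$,
\begin{align*}
\sqrt\chi\le\int_0^\infty e^{-\eta_1t}\min\{2e^{rt}\|\theta_N^Te^{tG_N}\|,\sqrt K\}dt\to0 .
\end{align*}
Let $A_0=K/(4\eta_1(\eta-\eta_1)b^2)$. Lemmas \ref{moments}, \ref{reduce}(a) and \ref{trace} give
\begin{align*}
\E[D_k]_\eta^2\le A_0\sigma^{2k},\qquad\E[\tr Y^k]_\eta^2\le3k^2A_0\sigma^{2k}.
\end{align*}
The first bound holds for all $k$ once $N$ is large. The second holds once $N$ is large in terms of $k$.

Fix $\delta>0$ and choose $A$ with
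\begin{align*}
A_0\sum_{k\ge1}(1+3k^2)(s\sigma/\beta)^{2k}\le\delta A^2 .
\end{align*}
Let $c_k$ be the Taylor coefficients of $(1-\beta x)^{-A}$, put $a=(1-\beta)^A/2$, and choose $m$ with $\sum_{k>m}(c_k+A\beta^k)\le a$. None of these numbers depends on $N$. By Markov's inequality, for large $N$ the following holds with probability at least $1-\delta$:
\begin{align*}
s^k[D_k]_\eta&\le A\beta^k\quad\text{for all }k\ge1,\\
s^k[\tr Y^k]_\eta&\le A\beta^k\quad\text{for }1\le k\le m .
\end{align*}

On this event, fix $\zeta$ with $\re\zeta\ge\eta$. As in \cite{bcg}, compare $D(\zeta,sx)$ with
\begin{align*}
\Lambda(x)=\exp\Big(-\sum_{k=1}^m\frac{(sx)^k}k\tr Y(\zeta)^k\Big).
\end{align*}
Their Taylor series in $x$ agree up to order $m$. The coefficients of $\Lambda$ are bounded in modulus by $c_k$, and $|\Lambda(1)|\ge(1-\beta)^A=2a$. By the choice of $m$, we get $|D(\zeta,s)|\ge a$. Lemma \ref{reduce}(b) gives the bound on the rate.

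Let $\tau=\tau_{G_N+sH}$. By (\ref{shift}),
\begin{align*}
\tau(t)^2\le Ne^{-2st}\sum_i\|u_ie^{t(G_N+sX)}\|^2 .
\end{align*}
Lemma \ref{reduce}(c) gives $\E\mathcal I(s)=O(N)$. So, outside a further event of probability $O(1/N)$,
\begin{align*}
\int_0^\infty e^{2\lambda t}\tau(t)^2dt\le N\mathcal I(s)/a^2\le N^3 .
\end{align*}
Since $\tau$ is non-increasing, $\tau(t)\le\min\{1,N^{3/2}e^{-\lambda(t-1)}\}$. The integral of this bound is at most $2\lambda^{-1}\ln N$ for large $N$. As $\delta$ is arbitrary, (\ref{both}) follows.

For the last assertion, take $(K,r)=(2,0)$. We have $\phi_{G_N}(t)^2\le1+\|\theta_N^Te^{tG_N}\|^2$, so $\phi\le1$. Then (\ref{cond}) holds for every $\eta>s/\sqrt d$.
\end{proof}

\begin{myrem}
The constant $1/\sqrt d$ is the one that bounds the second eigenvalue of a random $d$-regular digraph with no other layer \cite{coste}; see \cite{bz} for a lower bound in the configuration model. Theorem \ref{few} attains it in the presence of any second layer without a hub.
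\end{myrem}

{\bf Example 2:} Let $G_N$ be the coupling matrix, with unit weights, of any strongly connected digraph whose in- and out-degrees are at most $\Delta$. Let $\theta$ be uniform and $d=1$. There is no hub. For $p=(e^{tG_N})_{ii}$, the paths with no jump and with exactly one jump show that
\begin{align*}
p\ge e^{-\Delta t},\qquad1-p\ge(1-e^{-t})e^{-\Delta t}.
\end{align*}
Since $\|e_i^Te^{tG_N}\|^2\le p^2+(1-p)^2$, we get
\begin{align*}
\phi(t)^2\le1-2e^{-2\Delta t}(1-e^{-t})<1,\qquad t>0 .
\end{align*}
Thus (\ref{cond}) holds with $r=0$ and some $\eta<s$ depending only on $\Delta$ and $s$. \emph{With probability tending to one, a single random link per node, of any fixed positive weight, gives a gap bounded away from zero and a worst-case mixing time $O(\ln N)$.}

\section{Synchronization for a multi-weighted and directed network}\label{main}

We return to nonlinear nodes and ask: \emph{which coupling strength suffices if one layer is random and the others are unknown?}

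\subsection{Synchronization with arbitrary other layers}

Consider the model of \cite{liu} with $M$ given layers and one random layer,
\begin{align}\label{model}
\dot z_i(t)=h(z_i(t))+c\sum_{m=0}^M\sum_{j=1}^NG^m_{ij}\Gamma^mz_j(t),
\end{align}
where $z_i\in\mathbb R^n$ and $G^0=H$. The coupling matrices $G^1,\dots,G^M$ are arbitrary and need not be connected. The inner matrices are $\Gamma^m=\mathrm{diag}(\gamma^m_1,\dots,\gamma^m_n)$, with $\gamma^m_k\ge0$ and $\gamma=\min_k\gamma^0_k>0$. We assume
\begin{align}\label{lip}
\|h(x)-h(y)\|_\infty\le L_h\|x-y\|_\infty,\qquad x,y\in\mathbb R^n .
\end{align}
This Lipschitz condition is more restrictive than the one-sided condition in \cite{liu}.

As in \cite{xuliu}, we collect the layers that act on each component:
\begin{align*}
B_k=\sum_{m=1}^M\frac{\gamma_k^m}{\gamma_k^0}G^m,\qquad k=1,\dots,n .
\end{align*}
Let $\nu\le n$ be the number of distinct matrices among the $B_k$.

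\begin{mythm}\label{nonlinear}
(a) Let $C$ be the constant of Theorem \ref{time}, $0<\delta\le1/2$ and $d\ge C\ln(\nu/\delta)$. With probability at least $1-\delta$, network (\ref{model}) synchronizes globally and exponentially for all $h$ satisfying (\ref{lip}) and all
\begin{align*}
c>CL_h\Psi(\delta/\nu)/\gamma .
\end{align*}

(b) Fix $n$ and $d\ge2$, let $N\to\infty$, and suppose that each sequence $B_k$ has no hub. With probability tending to one, the same conclusion holds for all
\begin{align*}
c>\frac{3L_h\ln N}{(1-1/\sqrt d)\,\gamma}.
\end{align*}
\end{mythm}

\begin{proof}
Put $Q_k=c\gamma_k^0(B_k+H)$, so that $\Time(Q_k)=\Time(B_k+H)/(c\gamma^0_k)$. In case (a), apply Theorem \ref{time} to each distinct $B_k$, with $s=1$ and failure probability $\delta/\nu$. In case (b), apply Theorem \ref{few} with $s=1$ and $\lambda=\frac23(1-1/\sqrt d)$. The resulting event does not depend on $c$ or $h$, and on it
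\begin{align}\label{smallgain}
L_h\max_k\Time(Q_k)<1 .
\end{align}

Let $x^k\in\mathbb R^N$ consist of the $k$th components of the nodes. Then $\dot x^k=Q_kx^k+g^k$, where $g_i^k=h_k(z_i)$. Define
\begin{align*}
E(t)=\max_k\osc x^k(t)=\max_{i,j}\|z_i(t)-z_j(t)\|_\infty .
\end{align*}
By (\ref{lip}), $\osc g^k\le L_hE$. Variation of constants gives
\begin{align*}
\osc x^k(t)\le\tau_{Q_k}(t)E(0)+L_h\int_0^t\tau_{Q_k}(t-t')E(t')dt' .
\end{align*}
Each $\tau_{Q_k}$ is integrable and submultiplicative, so it decays exponentially. By (\ref{smallgain}), there are $\mu>0$, $A<\infty$ and $\kappa<1$ such that, for all $k$,
\begin{align*}
\sup_te^{\mu t}\tau_{Q_k}(t)\le A,\qquad L_h\int_0^\infty e^{\mu t}\tau_{Q_k}(t)dt\le\kappa .
\end{align*}
Hence $S(t)=\sup_{t'\le t}e^{\mu t'}E(t')$ satisfies $S(t)\le AE(0)+\kappa S(t)$. Therefore $E(t)\le Ae^{-\mu t}E(0)/(1-\kappa)$.
\end{proof}

In (a), one may replace $\nu$ by $n$. The threshold then contains no information at all about $G^1,\dots,G^M$, and it is of order $L_h(1+\ln N/\ln d)/\gamma$ for fixed $n$ and $\delta$.

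\begin{myrem}
Suppose that all inner matrices are multiples of the identity, so that all $Q_k$ equal one matrix $Q$. The linearization along a synchronous solution has fundamental matrix $e^{tQ}\otimes\Phi(t)$, where $\Phi$ is that of a single node. It is transversally stable when $\Rate(Q)$ exceeds the largest Lyapunov exponent of $\Phi$. By Theorem \ref{rate}, linear stability then needs only a coupling strength independent of $N$, with the probability stated there.
\end{myrem}

\subsection{Necessity of the logarithmic factor}

For global synchronization the situation is different. The next theorem shows that, for $\nu=1$ and unrestricted $n$, the order in Theorem \ref{nonlinear}(a) is already required by the random layer alone.

\begin{mythm}\label{lower}
Fix $d\ge3$. Let $\theta$ be uniform, $M=0$, $\Gamma^0=I$ and $n=N(N-1)/2$. With probability tending to one, the following holds. For all $L_h>0$ and
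\begin{align*}
0<c\le\frac{L_h\ln N}{43\ln d},
\end{align*}
there is a function $h$ satisfying (\ref{lip}) for which (\ref{model}) has an equilibrium with $z_1,\dots,z_N$ all distinct.
\end{mythm}

\begin{proof}
Let $l=\lfloor\ln N/(7\ln d)\rfloor$. For a pair $i<j$, run a breadth-first search from both nodes, revealing one at a time the links of the nodes at depth less than $l$. Call a link a collision if it points to a node already found. The other links form two disjoint trees, rooted at $i$ and $j$.

The search meets at most $m=3d^l\le3N^{1/7}$ nodes and at most $m$ links. So the probability of three or more collisions is at most $m^3(m/N)^3=O(N^{-15/7})$. With probability tending to one, every pair has at most two collisions. Assume this.

Consider a walk of at most $l$ steps from one of the roots, with transition matrix $P$. Until it uses a collision, it descends in its own tree. A given collision out of that tree is therefore the first one used with probability at most $1/d$. If $f$ is the indicator of the tree of $i$, then
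\begin{align*}
(P^kf)_i-(P^kf)_j\ge1-2/d\ge1/3,\qquad0\le k\le l .
\end{align*}
Hence $x^{ij}=\sum_{k=0}^{l-1}P^kf$ satisfies
\begin{align*}
x^{ij}_i-x^{ij}_j\ge l/3,\qquad Hx^{ij}=P^lf-f\in[-1,1]^N .
\end{align*}

Let $z_p=(x_p^{ij})_{i<j}\in\mathbb R^n$ for $p=1,\dots,N$. These points are at least $l/3$ apart in the maximum norm. Define $h(z_p)=-c\sum_jH_{pj}z_j$. These values have maximum norm at most $c$. So $h$ has Lipschitz constant at most $6c/l$ on the $N$ points, and $6c/l\le L_h$ for large $N$. McShane's formula
\begin{align*}
h_k(z)=\min_p\{h_k(z_p)+L_h\|z-z_p\|_\infty\}
\end{align*}
extends $h$ to $\mathbb R^n$ and preserves (\ref{lip}). By construction, $(z_1,\dots,z_N)$ is an equilibrium.
\end{proof}

Condition (\ref{smallgain}) excludes such an equilibrium. Therefore, for uniform $\theta$ and fixed $d\ge3$, we also have $\Time(H)\ge\ln N/(43\ln d)$ with probability tending to one. So the order in Theorem \ref{time} is optimal as well.

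\section{Conclusion}\label{con}

A directed layer can cancel a sparse layer when it is built against it. If it is fixed before the sparse layer is drawn, a fixed fractional loss of rate has probability exponentially small in the number of links per node, uniformly over all sizes, weights and NLEVecs. For a sufficiently large constant number of links, or for two links in the absence of hubs, the synchronization time is logarithmic. So is the coupling strength required by Lipschitz nodes with diagonal inner matrices.

Several questions are left open. The proofs require every node to sample its links from the same law, and it would be useful to allow local sampling or links at only some of the nodes. We have not proved that the constant $1-1/\sqrt d$ is sharp for the real parts of the eigenvalues. One-sided Lipschitz nodes, non-diagonal inner matrices, and the necessity of $\ln N$ in a fixed node dimension also remain to be studied.

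\end{document}
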